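\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\GG}{\mathbb G}
\newcommand{\EE}{\mathbb E}
\newcommand{\g}{\mathbf g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Constructing shallow networks of dimension independent width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
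\maketitle

\begin{abstract}
Dimension independent bounds for shallow networks are existence theorems. The neurons are drawn from an integral representation of the target function, which is not available when only values of the function are known. We show how to compute shallow networks of dimension independent width from such values. Consider any product probability measure in $q$ variables, and any kernel, symmetric or not, that is a product of $q$ univariate kernels. For every $\beta\in(0,1]$, our algorithm returns a network \emph{with the same kernel} and $(B/\varepsilon)^{O(1/\beta)}$ terms, whose $L^2$ error exceeds by at most $\varepsilon$ the distance from the target to the ball of radius $B$ in the native space. The cost is a fixed polynomial in $q$ times $\exp((B/\varepsilon)^\beta)$. Alternatively, the width and the second factor in the cost can both be made $(B/\varepsilon)^{O(\log(B/\varepsilon))}$. The same holds for ReLU$^r$ networks with one hidden layer, for every real $r>0$, and in particular on Barron's class. Earlier algorithms for such classes need time exponential in a fixed power of $1/\varepsilon$. The main tool is a polynomial time Goldreich--Levin theorem for product functions that need be neither orthogonal nor separated.
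\end{abstract}

\section{Introduction}\label{sec:intro}
Section~\ref{sec:gen} describes the question and the earlier work on it. Section~\ref{sec:tech} goes through one example, ReLU networks on a cube, and Section~\ref{sec:outline} gives the plan of the paper.

\subsection{General introduction}\label{sec:gen}
Let $G:\XX\times\YY\to\CC$ be a kernel. A shallow network of width $M$ is a sum $\sum_{l=1}^M a_lG(\cdot,y_l)$, and the native space of $G$ consists of the functions
\begin{equation}\label{eq:native}
f=\int_\YY G(\cdot,y)\,d\tau(y),\qquad |\tau|_{TV}<\infty .
\end{equation}
If the functions $G(\cdot,y)$ lie in the unit ball of $L^2$ and $|\tau|_{TV}\le B$, then $f$ is within $\varepsilon$ of a network of width $O((B/\varepsilon)^2)$, whatever the dimension of $\XX$. This goes back to Maurey, Jones \cite{jones} and Barron \cite{barron}, and it has been refined in many directions (e.g., \cite{bach,mh20,siegelxu,msx}).

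These results do not say how to find the network from values of $f$. Sampling from $\tau$ requires $\tau$, and greedy selection requires a global maximization over $\YY$. The classical procedures that do start from values of $f$ use polynomial expansions and quadrature, and they produce networks whose width is exponential in the dimension. Mhaskar \cite{mh23} brought the two approaches together for non-symmetric kernels. Among the open directions in his concluding section are polynomial dependence on the dimension, and constructive procedures with the expressive power of the probabilistic ones. We take up these two together:
\begin{quote}
\emph{Can a shallow network whose width is independent of the dimension be computed from values of $f$, at a cost polynomial in the dimension and without an exhaustive search?}
\end{quote}

The closest earlier results are the following. The dimension is denoted by $q$.
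\begin{itemize}
\item For the characters of $\{-1,1\}^q$, the problem is solved in polynomial time by the algorithm of Goldreich and Levin \cite{gl,km}. It depends on the orthogonality of the characters.
\item For the Gaussian measure, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{dkktz} use function values to reduce the dimension. Their results give the running time $q^{O(1)}\exp(\varepsilon^{-O(1)})$ on the unit ball of the ReLU native space. They also give evidence that a nearly best \emph{single} neuron cannot be found in polynomial time.
\item In quantum tomography, Bakshi et al.\ \cite{bakshi} find a nearly best product state in time $q^{\mathrm{poly}(1/\varepsilon)}$, and prove that this is NP-hard when $\varepsilon$ is a negative power of $q$. The proper learners for tensor networks in \cite{cotler} are likewise polynomial in $q$ for fixed $\varepsilon$.
\item Faster methods are known when the target is a finite network with further structure. They cover exact values of a ReLU network \cite{ckm}, sums of ridge functions with separated directions \cite{liu}, and, in quasi-polynomial time, positive combinations of ReLUs \cite{dk}. They do not apply to a diffuse signed measure $\tau$.
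\item If the approximant is allowed to be a tensor train, one can use successive singular value decompositions, in polynomial time (\cite{oseledets,cramer}, \cite[Theorem~B.2]{bakshi}). We use this as a preliminary step and claim no novelty for it. A train is a circuit of depth $q$. Expanding it as a sum of products gives exponentially many terms in general, so it does not answer the question above.
\end{itemize}

We obtain width $(B/\varepsilon)^{O(1/\beta)}$ at cost $q^{O(1)}\exp((B/\varepsilon)^\beta)$, for an arbitrarily small $\beta>0$. We also obtain width and cost that are both quasi-polynomial in $B/\varepsilon$. The result has the following features.
\begin{itemize}
\item The output has one hidden layer and uses the prescribed kernel.
\item The width does not depend on $q$, and the power of $q$ in the cost does not depend on $\varepsilon$.
\item No orthogonality, separation, positivity or symmetry is assumed, and the product measure is arbitrary.
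\item The target need not belong to the native space, and its values may be noisy.
\end{itemize}
We do not reach the width $O((B/\varepsilon)^2)$, and we do not obtain polynomial width and polynomial cost simultaneously.

\subsection{Technical introduction}\label{sec:tech}
Consider the uniform measure on $[-1,1]^q$ and a function
\[
f(x)=\int_{|w|\le1,\ |b|\le1}(w\cdot x+b)_+\,d\tau(w,b),\qquad |\tau|_{TV}\le1 .
\]
Up to an error $\varepsilon$, ReLUs and the exponentials $e^{i\xi\cdot x}$ with $|\xi|\le\varepsilon^{-O(1)}$ can be exchanged for each other at a cost polynomial in $1/\varepsilon$. By a greedy argument, it is enough to solve the following problem. Given $F$ with $\|F\|\le1$ whose correlation with some unknown exponential is at least $\eta$, find an exponential whose correlation with $F$ is not too small.

One cannot restrict the search to an orthogonal system. If $\xi$ has the coordinates $\pm K/\sqrt q$ with $q\ge K^2$, then the correlation of $e^{i\xi\cdot x}$ with each $e^{i\pi k\cdot x}$, $k\in\mathbb Z^q$, is at most $e^{-cK^2}$. Here $K$ can be a power of $1/\varepsilon$. Instead we use the fact that an exponential is a product of univariate functions. Put $L=\log(1/\eta)$.
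\begin{enumerate}
\item Near a given product function, the correlation with $F$ is described by a polynomial $P$ whose Gaussian $L^2$ norm is at most $1$. A well correlated product at a distance $\Delta\gg\sqrt L$ forces $P$ to grow like $e^{c\Delta^2}$ in one direction. We show that the gradient of a truncation of $P$ at a \emph{random} point then has a component of fixed relative size in that direction, with probability $e^{-O(\Delta^2)}$. The dimension enters neither the size nor the probability.
\item We add the variables one at a time and keep a short list of candidates. Pruning the list multiplies the distance to the unknown product by a constant, and the random gradient divides it by a constant again. This locates the unknown product within $O(\sqrt L)$, in polynomial time.
\item At that distance $P$ behaves like a polynomial of degree $O(L)$. Further random gradient steps lead to a point where a derivative of some order $a\le k$ is already large, with $k\sim1/\beta$. Maximizing a form of degree $a$ loses only a factor $\eta^{O(a)}$.
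\end{enumerate}
The sweep through the variables comes from \cite{gl}. Its use for covers of product states, and the local description by a polynomial, are in \cite{bakshi}. Random evaluation and Gaussian reweighting are familiar in polynomial optimization \cite{kn,bks}. The new points are the dimension free estimate for the random gradient (Lemma~\ref{lem:probe}) and its two uses above.

\subsection{Outline of the paper}\label{sec:outline}
Section~\ref{sec:spaces} sets up product kernels, the model of computation and the polynomials that we need. The general theorems are stated in Section~\ref{sec:main}, and those for ReLU$^r$ networks in Section~\ref{sec:relu}. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:concl} discusses what remains open, and is followed by a list of symbols.

\section{Product spaces}\label{sec:spaces}
We define the kernels in Section~\ref{sec:basic} and the available data in Section~\ref{sec:data}. Section~\ref{sec:trains} collects standard facts about tensor trains and Gaussian norms.

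\subsection{Basic concepts}\label{sec:basic}
Let $(\XX_j,\mu_j)$, $1\le j\le q$, be probability spaces, with product $(\XX,\mu)$. Norms $\|\cdot\|$, distances and inner products of functions are those of $L^2$. Inner products are linear in the first argument.

\begin{definition}\label{def:kernel}
Let $\YY=\YY_1\times\dots\times\YY_q$, where each $\YY_j$ has at most $m$ elements, $m\ge2$. A \textbf{product kernel} is a function
\[
G(x,y)=\prod_{j=1}^qG_j(x_j,y_j),\qquad \tfrac12\le\|G_j(\cdot,y_j)\|\le1 .
\]
We write $G_y=G(\cdot,y)$. The \textbf{native ball} of radius $B$ is
\[
V(B)=\Big\{\sum_{y\in\YY}\tau(y)G_y:\ \sum_{y\in\YY}|\tau(y)|\le B\Big\}.
\]
\end{definition}
The set $\YY$ may have $m^q$ elements. The lower bound $1/2$ is no restriction, since normalizing factors of smaller positive norm only enlarges $V(B)$. Continuous parameters are handled by univariate grids. The grid size $m$ will affect the cost but not the width.

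\begin{example}[Exponential networks]\label{ex:exp}
Let $\XX_j=\RR$, let $\YY_j$ be a grid in $[-\Omega,\Omega]$, and let $G_j(x,y)=\exp(ixy-y^2/(2\Omega^2))$. The damping factor will keep the frequencies of the output under control.
\end{example}

\begin{example}[Gaussian networks]\label{ex:gauss}
Let $\XX_j=[-1,1]$, and consider $\exp(-\sum_js_j(x_j-t_j)^2)$ with $|t_j|\le1$ and $0\le s_j\le\Lambda$, where $\Lambda\ge1$. Rounding all parameters to a grid of mesh $\delta$ changes this function by at most $8q\Lambda\delta$. So up to an error $\varepsilon$, its native ball of radius $B$ lies in that of a product kernel with $m=O((q\Lambda^2B/\varepsilon)^2)$.
\end{example}

\noindent\textbf{The constant convention.} \emph{The letters $C,c$ denote positive absolute constants, whose values may change from one occurrence to the next. Numbered constants keep their values. In statements about ReLU$^r$ networks the constants may depend on $r$. They never depend on $q$, $m$, the measure or the kernel.}
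\medskip

Let $H_j$ be the span of the functions $G_j(\cdot,y_j)$, and let $H=H_1\otimes\dots\otimes H_q\subseteq L^2(\mu)$. A \textbf{unit product} is a function $u=u_1\otimes\dots\otimes u_q$ with $u_j\in H_j$ and $\|u_j\|=1$. For two unit products, put
\begin{equation}\label{eq:Delta}
\Delta(u,v)=\Big(\sum_j\big(1-|\ip{u_j}{v_j}|^2\big)\Big)^{1/2}.
\end{equation}
Each summand is half the squared Hilbert--Schmidt distance between two rank one projections. Hence $\Delta$ satisfies the triangle inequality. We use the same notions for products in the first $j$ variables, such as $u_{\le j}=u_1\otimes\dots\otimes u_j$.

\subsection{Data and cost}\label{sec:data}
An \textbf{observation} of $f$ at $x$ is a random number $\mathsf f(x)$ with mean $f(x)$. Different observations are independent, given their points. We normalize by assuming throughout that
\begin{equation}\label{eq:moment}
\int_\XX\EE|\mathsf f(x)|^4\,d\mu(x)\le1 .
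\end{equation}
Exact values are a special case. We assume that the $q$ univariate Gram matrices of the functions $G_j(\cdot,y_j)$ are known, so that orthonormal bases of the spaces $H_j$ are available.

Cost is counted in the real number model. Each of the following costs one unit: an arithmetic operation or comparison, the evaluation of an elementary function or of $G_j$, a draw from $\mu_j$ or from a uniform or normal law, and an observation. Diagonalizing a Hermitian matrix costs a power of its size.

\subsection{Trains and polynomials}\label{sec:trains}
A \textbf{train} of rank at most $\varrho$ is an element $F\in H$ whose coefficients in the product basis are given as matrix products $A_1(i_1)\cdots A_q(i_q)$, where the matrices have at most $\varrho$ rows and columns \cite{oseledets}. For a procedure acting on trains, \emph{polynomial time} means cost $(qm\varrho)^C$.

A product function has rank one, ranks add under sums, and an operator $T_1\otimes\dots\otimes T_q$ does not increase the rank. The inner product of two trains is a product of $q$ matrices, so it is computed in polynomial time. By applying coordinate projections, we can therefore compute the marginals of the distribution proportional to the squared moduli of the coefficients. In particular, we can sample from it one index at a time.

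Let $E$ be a finite dimensional complex Hilbert space with norm $|\cdot|$. Let $\g$ be its standard Gaussian vector, whose coordinates are independent with density $\pi^{-1}e^{-|t|^2}$ on $\CC$. For a holomorphic polynomial $P$ on $E$, put $\|P\|_\gamma^2=\EE|P(\g)|^2$. We write $P_a$ for its homogeneous part of degree $a$, and $P_{\le n}=\sum_{a\le n}P_a$. The monomials are orthogonal, with $\|z^\alpha\|_\gamma^2=\alpha!$. Consequently, for any set $I$ of degrees,
\begin{equation}\label{eq:fock}
\EE|\nabla P(\g)|^2=\sum_aa\|P_a\|_\gamma^2,\qquad
\sum_{a\in I}|P_a(z)|\le\|P\|_\gamma\Big(\sum_{a\in I}\frac{|z|^{2a}}{a!}\Big)^{1/2}.
\end{equation}
Since $a!\ge(a/e)^a$, it follows that
\begin{equation}\label{eq:tail}
|P(z)-P_{\le n}(z)|\le2^{-n/2}\|P\|_\gamma\qquad\text{if } n\ge6|z|^2 .
\end{equation}

For a unit product $v$, let $E_v=\bigoplus_jv_j^\perp$, the complements being taken in $H_j$. For $F\in H$ define
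\begin{equation}\label{eq:P}
P_{F,v}(z)=\ip{(v_1+z_1)\otimes\dots\otimes(v_q+z_q)}{F},\qquad z\in E_v .
\end{equation}
Using orthonormal bases of $H_j$ that begin with $v_j$, we see that $\|P_{F,v}\|_\gamma=\|F\|$.

Given $z^0\in E_v$, let $T_j$ map $v_j$ to $v_j+z^0_j$ and act as multiplication by $1/2$ on $v_j^\perp$. Then $\|T_j\|^2\le1+2|z_j^0|^2$, and $P_{F,v}(z^0+z/2)=P_{F',v}(z)$ with $F'=(\bigotimes_jT_j^*)F$. Hence
\begin{equation}\label{eq:shift}
\|P_{F,v}(z^0+\cdot/2)\|_\gamma\le e^{|z^0|^2}\|F\| .
\end{equation}
Dilations and partial derivatives of $P_{F,v}$ also come from applying product operators to $F$. Homogeneous parts are linear combinations of dilations by the $(q+1)$-th roots of unity. So if $F$ is a train, all these polynomials are given by trains, and their values, gradients and Gaussian inner products can be computed in polynomial time.

\section{Main results}\label{sec:main}
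We first state the theorem for a general product kernel. The results on ReLU$^r$ networks will be derived from it.

\begin{theorem}\label{thm:main}
Let $G$ be a product kernel, $B\ge1$, $0<\varepsilon\le1/3$, $A=B/\varepsilon$, and $1/\log A\le\beta\le1$. There is a randomized algorithm with the following property. For any $f$ whose observations satisfy \eqref{eq:moment}, it returns a network
\begin{equation}\label{eq:width}
\GG=\sum_{l=1}^Ma_lG(\cdot,y_l),\qquad y_l\in\YY,\quad |a_l|\le1,\quad M\le A^{C/\beta},
\end{equation}
such that, with probability at least $9/10$,
\begin{equation}\label{eq:error}
\|f-\GG\|\le\dist(f,V(B))+\varepsilon .
\end{equation}
It uses at most $(qm)^CA^{C/\beta}$ observations, at random points chosen in advance, and its cost is at most
\begin{equation}\label{eq:cost}
(qm)^C\exp\big(CA^\beta\log^2A\big).
\end{equation}
\end{theorem}

Using the theorem with the parameters $\max(\beta/2,1/\log A)$ and $1/\log A$ gives the two main regimes.

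\begin{cor}\label{cor:main}
The estimate \eqref{eq:error} can be achieved in either of the following ways.
\begin{enumerate}
\item[\rm(a)] For any fixed $\beta\in(0,1]$, with width $A^{C/\beta}$ and cost $C(\beta)(qm)^C\exp(A^\beta)$.
\item[\rm(b)] With width $A^{C\log A}$ and cost $(qm)^CA^{C\log A}$.
\end{enumerate}
\end{cor}

\begin{remark}
On $V(1)$, part (a) gives the constructive rate $M^{-c\beta}$. Neither its exponent nor its constant depends on the dimension. Rougher targets are covered as well. If $\dist(f,V(B))\le B^{-s}$ for all $B\ge1$, take $B=\varepsilon^{-1/s}$.
\end{remark}

\begin{remark}\label{rem:hard}
The sum $\sum_l|a_l|$ in \eqref{eq:width} may exceed $B$. For small $\beta$ this cannot be avoided, assuming the randomized exponential time hypothesis \cite{ipz}. Let $\XX_j=\YY_j=\{\pm1\}$ with the uniform measure, and let
\[
G_j(x,y)=(1+1/q)^{-1/2}(1+xy/\sqrt q),
\]
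except that $\lceil4\log_2q\rceil$ of these factors are halved. For a graph on $q$ vertices with edge set $\mathcal E$, take $f=(2|\mathcal E|)^{-1}\sum_{ij\in\mathcal E}(1/q-x_ix_j)$. Then $\|G_y\|^2\le q^{-8}$, and $\ip f{G_y}$ equals the size of the cut $y$ times a fixed number that is at least $q^{-7}/2$. Suppose that a network with $\sum_l|a_l|\le1$ satisfies \eqref{eq:error} with $B=1$ and $\varepsilon=q^{-9}$. Expanding the squares gives
\[
2\re\ip f\GG\ge2\max_y\ip f{G_y}-q^{-8}-3q^{-9}.
\]
For large $q$, one of the $y_l$ must then be a maximum cut. The cost in Corollary~\ref{cor:main}(a) with $\beta<1/9$ would find it in time $2^{o(q)}$.
\end{remark}

The first half of the proof gives a fully polynomial result, which is of separate interest. It extends the Goldreich--Levin theorem from characters to all product functions.

\begin{theorem}\label{thm:list}
Let $0<\eta\le1/2$. At cost $(qm/\eta)^C$, one can compute from observations of $f$ a list of at most $\eta^{-C}$ unit products with the following property. With probability at least $9/10$, every unit product $u$ with $|\ip uf|\ge\eta$ satisfies
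\[
\Delta(u,v)\le37\sqrt{\log(2/\eta)}
\]
for some $v$ in the list.
\end{theorem}

\begin{remark}
The radius has the optimal order. Take $f=1$ on $\{\pm1\}^q$ with $q\ge2L$, where $L=\log(1/\eta)$. The $2^q$ products $\prod_j(\sqrt{1-L/q}\pm\sqrt{L/q}\,x_j)$ all have correlation at least $\eta$ with $f$. There are $e^{cq}$ sign patterns that differ pairwise in at least $q/4$ places, and the corresponding products have mutual distances at least $\sqrt{L/2}$.
\end{remark}

\section{ReLU$^r$ networks}\label{sec:relu}
Fix a real number $r>0$. Let $\mu$ be a product measure on $\RR^q$ whose factors satisfy
\begin{equation}\label{eq:subg}
\int e^{tx}\,d\mu_j(x)\le e^{t^2/2},\qquad t\in\RR,
\end{equation}
and have characteristic functions that can be evaluated at unit cost. Examples are the standard Gaussian measure and the uniform measures on $[-1,1]^q$ and $\{\pm1\}^q$.

Let $\alpha=\min(r,1)$. Consider the real ridge functions $\varphi(w\cdot x)$ with $|w|\le1$ and
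\begin{equation}\label{eq:profile}
|\varphi(0)|\le1,\qquad|\varphi(t)-\varphi(t')|\le(r+1)|t-t'|^\alpha(1+|t|+|t'|)^{r+1}.
\end{equation}
Let $\mathcal R_r(B)$ be $B$ times their closed convex hull in $L^2(\mu)$. This class contains the ReLU$^r$ native ball, which consists of the integrals $\int(w\cdot x+b)_+^r\,d\tau$ over $|w|,|b|\le1$ with $|\tau|_{TV}\le B$. Every $1$-Lipschitz profile with $|\varphi(0)|\le1$ satisfies \eqref{eq:profile}. So $\mathcal R_r(B)$ also contains Barron's class of real functions
\[
a+\int(e^{i\xi\cdot x}-1)\,d\tau(\xi),\qquad|a|+\int|\xi|\,d|\tau|(\xi)\le B .
\]

\begin{theorem}\label{thm:relu}
Let $B,\varepsilon,A,\beta$ be as in Theorem~\ref{thm:main}, and let $f$ be real valued. At cost $q^C\exp(CA^\beta\log^2A)$, one can compute from observations of $f$ a network of width $M\le A^{C/\beta}$ such that, with probability at least $9/10$,
\[
\Big\|f-\sum_{l=1}^Ma_l(w_l\cdot x+b_l)_+^r\Big\|\le\dist(f,\mathcal R_r(B))+\varepsilon .
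\]
\end{theorem}

The native space on the sphere, which is the setting used for these networks in \cite{mh23}, is reached through homogeneity.

\begin{theorem}\label{thm:sphere}
Let $f(x)=\int_{\mathbb S^{q-1}}(x\cdot y)_+^r\,d\tau(y)$ on the unit sphere $\mathbb S^{q-1}$, where $\tau$ is real and $|\tau|_{TV}\le1$. Let $0<\varepsilon\le1/3$ and $1/\log(1/\varepsilon)\le\beta\le1$. At cost $q^C\exp(C\varepsilon^{-\beta}\log^2(1/\varepsilon))$, one can compute from exact values of $f$ a shallow ReLU$^r$ network with biases, of width at most $\varepsilon^{-C/\beta}$. With probability at least $4/5$, its $L^2$ error with respect to the uniform probability measure is at most $Cq^{-r/2}\varepsilon$.
\end{theorem}
The factor $q^{-r/2}$ is the order of the norm of a single neuron $(x\cdot y)_+^r$, so the estimate stays meaningful as $q\to\infty$.

\begin{remark}
Theorem~\ref{thm:relu} has no analogue in the uniform norm on $[-1,1]^q$. The functions $(w\cdot x-\sqrt q/2)_+$ with $w\in\{\pm q^{-1/2}\}^q$ belong to $\mathcal R_r(1)$ and have maximum $\sqrt q/2$. By Hoeffding's inequality, at any given point all but a fraction $e^{-q/8}$ of them vanish. So exponentially many values are needed to distinguish them from zero.

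It also matters that we choose the points. Each of our points has the law $\mu$, but they come in pairs that share their last coordinates. For independent points, there are conditional lower bounds of the form $q^{\mathrm{poly}(1/\varepsilon)}$ already for competing with one ReLU; see \cite{dkktz} and the references there.
\end{remark}

\section{Proofs}\label{sec:proofs}
Lemma~\ref{lem:train} replaces $f$ by a train, after which no more observations are needed. Lemma~\ref{lem:probe} is the estimate for the random gradient. Together with Lemmas~\ref{lem:chart}--\ref{lem:prune}, it yields the list in Proposition~\ref{prop:list}. Proposition~\ref{prop:neuron} extracts one neuron from this list, and a greedy iteration completes the construction.

The first lemma is the argument of \cite{cramer} and \cite[Theorem~B.2]{bakshi}, written for function values.

\begin{lemma}\label{lem:train}
Let $0<\delta\le1/2$. At cost $(qm/\delta)^C$, using observations at points chosen in advance, one can compute a train $F$ with $\|F\|\le1$ and rank at most $(q/\delta)^C$. With probability at least $19/20$, it satisfies $|\ip u{f-F}|\le\delta$ for every unit product $u$.
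\end{lemma}
\begin{proof}
Replace observations of modulus greater than $T=4/\delta$ by zero, and let $f'$ be the new mean. By \eqref{eq:moment}, $\|f-f'\|\le\delta/4$ and $\|f'\|\le1$. Put $\tau=\delta^2/(48q^2)$ and $W_0=\CC$.

Suppose that $W_{j-1}\subseteq H_1\otimes\dots\otimes H_{j-1}$ has been constructed. Write $x$ for the first $j$ variables and $x''$ for the others. Define a positive semidefinite operator $\Gamma$ on $W_{j-1}\otimes H_j$ by
\[
\ip{\Gamma\phi}\phi=\int\Big|\int\phi(x)\overline{f'(x,x'')}\,d\mu(x)\Big|^2d\mu(x'').
\]
Bessel's inequality gives $\tr\Gamma\le1$. In an orthonormal basis $(\phi_a)$, the entries of $\Gamma$ are the means of
\[
\phi_a(x)\overline{\mathsf f(x,x'')}\;\overline{\phi_b(x')}\mathsf f(x',x''),
\]
with $x,x',x''$ independent. These variables have second moments at most $T^4$. By Chebyshev's inequality, $(qm/\delta)^C$ samples give a Hermitian estimate within $\tau$ of $\Gamma$ in operator norm, except with probability $1/(40q)$. Let $W_j$ be spanned by its eigenvectors with eigenvalue greater than $2\tau$. The quadratic form of $\Gamma$ is at least $\tau$ on unit vectors of $W_j$, so $\dim W_j\le1/\tau$. (If the dimension is larger, the estimate has failed and we return $F=0$.) On unit vectors orthogonal to $W_j$, the form is at most $3\tau$.

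For a unit product $u$, let $\psi_0=1$, and let $\psi_j$ be the projection of $\psi_{j-1}\otimes u_j$ onto $W_j$. Then
\[
u-\psi_q=\sum_j(\psi_{j-1}\otimes u_j-\psi_j)\otimes u_{j+1}\otimes\dots\otimes u_q .
\]
Each term is orthogonal to $W_q$, and its inner product with $f'$ is at most $\sqrt{3\tau}$ in modulus. If $\Pi$ is the projection onto $W_q$, it follows that $\psi_q=\Pi u$ and
\[
|\ip u{f'-\Pi f'}|=|\ip{u-\psi_q}{f'}|\le q\sqrt{3\tau}=\delta/4 .
\]
Finally, estimate the coefficients of $\Pi f'$ by sample means, with total error $\delta/4$ except with probability $1/40$. Project the result onto the unit ball of $W_q$, which does not increase this error. The nested bases of the spaces $W_j$ present the outcome as a train of rank at most $1/\tau$.
\end{proof}

The \textbf{probe} of a polynomial $P$ on $E$ is the following random vector $\mathbf e$. Draw $\g$. If $\nabla P(\g)=0$, put $\mathbf e=0$. Otherwise take the unit vector $\mathbf e'$ for which $\partial_wP(\g)=|\nabla P(\g)|\ip w{\mathbf e'}$ for all $w\in E$, and multiply it by a uniformly random complex number of modulus one.

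\begin{lemma}\label{lem:probe}
Let $P\ne0$ have degree at most $n$, where $n\ge1$. Let $|w|=1$, $\sigma\ge2$ and $\lambda>0$, and suppose that
\begin{equation}\label{eq:growth}
\sum_a\sigma^{2a}a!\,|P_a(w)|^2\ge e^\lambda\|P\|_\gamma^2 .
\end{equation}
Then, with probability at least $e^{-7\sigma^2n}$, the probe of $P$ satisfies
\[
\re\ip w{\mathbf e}\ge\kappa:=\Big(\frac{\lambda}{16n\sigma^2\log\sigma}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $z=tw+z'$ with $z'\perp w$, and $P(z)=\sum_at^aR_a(z')$. Put $p_a=a!\|R_a\|_\gamma^2$, so that $\sum_ap_a=\|P\|_\gamma^2$. Since $R_a(0)=P_a(w)$, we have $p_a\ge a!|P_a(w)|^2$.

Let $\g^\sigma$ be obtained from $\g$ by multiplying its $w$-coordinate by $\sigma$. Then
\[
S:=\EE|P(\g^\sigma)|^2=\sum_a\sigma^{2a}p_a\ge e^\lambda\sum_ap_a .
\]
Let $\bar a$ be the mean of $a$ under the weights $\sigma^{2a}p_a/S$. Jensen's inequality gives $\sigma^{-2\bar a}\le\sum_ap_a/S\le e^{-\lambda}$, so $\bar a\ge\lambda/(2\log\sigma)$. By orthogonality, \eqref{eq:fock} and $\deg R_a\le n-a$,
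\[
\EE|\partial_wP(\g^\sigma)|^2=\sigma^{-2}\bar aS\ge8\kappa^2nS,\qquad
\EE|\nabla P(\g^\sigma)|^2\le nS .
\]
Let $U=\{z:|\partial_wP(z)|>2\kappa|\nabla P(z)|\}$. The complement of $U$ contributes at most $4\kappa^2nS$ to the first expectation, so $U$ contributes at least half of it. Gaussian hypercontractivity \cite[Chapter~5]{janson} states that $\EE|R|^4\le9^n(\EE|R|^2)^2$ for a polynomial $R$ of degree at most $n$ in Gaussian variables. By the Schwarz inequality, $\mathsf{Prob}(\g^\sigma\in U)\ge9^{-n}/4$.

The $w$-coordinate $t$ of $\g^\sigma$ satisfies $|t|^2>5\sigma^2n$ with probability $e^{-5n}\le9^{-n}/8$. The density of $\g$ with respect to the law of $\g^\sigma$ is at least $e^{-|t|^2}$. Hence
\[
\mathsf{Prob}(\g\in U)\ge e^{-5\sigma^2n}9^{-n}/8 .
\]
If $\g\in U$, then $|\ip w{\mathbf e}|>2\kappa$, and the random phase makes $\re\ip w{\mathbf e}\ge\kappa$ with probability at least $1/3$. It remains to note that $24\cdot9^n\le e^{2\sigma^2n}$.
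\end{proof}

Next we express a unit product $u$ in the coordinates $E_v$. After multiplying $u_j$ by a number of modulus one, we may write
\begin{equation}\label{eq:angles}
u_j=\cos\theta_j\,v_j+\sin\theta_j\,\nu_j,\qquad0\le\theta_j\le\pi/2 .
\end{equation}
Here $\nu_j\in v_j^\perp$ is a unit vector, except that $\nu_j=0$ when $\theta_j=0$. Thus $\Delta(u,v)^2=\sum_j\sin^2\theta_j$. Put $T(\theta)=\{\tan\theta\}$ if $\tan\theta\le5$, and $T(\theta)=\{1,5\}$ otherwise. One checks directly that
\begin{equation}\label{eq:t}
\sin\theta\le t\le6\sin\theta,\qquad|t-\sin\theta\cos\theta|\le6\sin^2\theta,\qquad t\in T(\theta).
\end{equation}

\begin{lemma}\label{lem:chart}
For each $F\in H$ there are $t_j\in T(\theta_j)$ such that $z=(t_j\nu_j)_j$ satisfies
\[
|P_{F,v}(z)|\ge e^{\Delta(u,v)^2/2}|\ip uF| .
\]
\end{lemma}
\begin{proof}
If $\tan\theta_j\le5$, then $u_j=\cos\theta_j(v_j+\tan\theta_j\,\nu_j)$. Otherwise
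\[
u_j=\frac{5\cos\theta_j-\sin\theta_j}4(v_j+\nu_j)+\frac{\sin\theta_j-\cos\theta_j}4(v_j+5\nu_j),
\]
and the moduli of the two coefficients add up to at most $1/2$. In both cases the sum of the moduli is at most $\exp(-\sin^2\theta_j/2)$. Expand $\ip uF$ by multilinearity, and take the point $z$ at which $|P_{F,v}|$ is largest.
\end{proof}

\begin{lemma}\label{lem:contract}
There are a constant $c_0>0$ and a randomized polynomial time procedure with the following property. Its input is a train $F$ with $\|F\|=1$, a unit product $v$ and an integer $N\ge1$. Its output is a unit product $v'$. Suppose that $u$ is a unit product for which $\Delta=\Delta(u,v)$ satisfies
\[
\Delta^2\ge20,\qquad N=\lceil\Delta^2\rceil,\qquad|\ip uF|\ge e^{-\Delta^2/4}.
\]
Then $\Delta(u,v')^2\le(1-c_0)\Delta^2$ with probability at least $e^{-C\Delta^2}$.
\end{lemma}
\begin{proof}
Let $P=P_{F,v}$ and $n=216N$, and take $z$ from Lemma~\ref{lem:chart}. Then $\Delta\le|z|\le6\Delta$ and $|P(z)|\ge e^{\Delta^2/4}$. By \eqref{eq:tail}, $|P_{\le n}(z)|\ge e^{\Delta^2/4}-1\ge e^{\Delta^2/5}$. With $w=z/|z|$ and $\sigma=20$, the Schwarz inequality gives
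\[
\sum_{a\le n}\sigma^{2a}a!|P_a(w)|^2\ge|P_{\le n}(z)|^2e^{-|z|^2/\sigma^2}\ge e^{\Delta^2/4}.
\]
The procedure draws the probe $\mathbf e$ of $P_{\le n}$ and sets $p=\sqrt N\mathbf e$. We apply Lemma~\ref{lem:probe} with $\lambda=\Delta^2/4$. Since $n\le432\Delta^2$, there is an absolute constant $\kappa\in(0,1)$ such that, with probability at least $e^{-C\Delta^2}$,
\[
\re\ip zp\ge\kappa\Delta^2,\qquad|p|^2\le2\Delta^2 .
\]
Assume that this occurs. Let $J=\{j:|p_j|\ge\kappa/24\}$, so that $|J|\le C\Delta^2$. By \eqref{eq:t},
\[
\sum_{j\notin J}|\ip{z_j-\sin\theta_j\cos\theta_j\,\nu_j}{p_j}|\le\kappa\Delta^2/4 .
\]
Hence at least one of the following holds:
\[
\text{(i)}\quad\sum_{j\notin J}\sin\theta_j\cos\theta_j\re\ip{\nu_j}{p_j}\ge\frac{\kappa\Delta^2}4,\qquad
\text{(ii)}\quad\sum_{j\in J}|\ip{z_j}{p_j}|\ge\frac{\kappa\Delta^2}2 .
\]
The procedure tosses a fair coin to choose between two moves, one for each case.

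\emph{First move.} With $s=\kappa/8$, let $v_j'$ be the normalization of $v_j+sp_j$ for $j\notin J$, and leave the other factors unchanged. Since $|\ip{u_j}{v_j'}|\le1$, we have for $j\notin J$
\[
|\ip{u_j}{v_j'}|^2\ge|\ip{u_j}{v_j+sp_j}|^2-s^2|p_j|^2
\ge\cos^2\theta_j+2s\sin\theta_j\cos\theta_j\re\ip{\nu_j}{p_j}-s^2|p_j|^2 .
\]
In case (i), the squared distance therefore decreases by at least $(s\kappa/2-2s^2)\Delta^2=\kappa^2\Delta^2/32$.

\emph{Second move.} For $j\in J$, put $\hat p_j=p_j/|p_j|$, and draw $v_j'$ independently and uniformly from the unit sphere of the complex span of $v_j$ and $\hat p_j$. Leave the other factors unchanged. Then
\[
|\ip{u_j}{v_j'}|^2=U_j\big(\cos^2\theta_j+|\ip{u_j}{\hat p_j}|^2\big),\qquad j\in J,
\]
where the $U_j$ are independent and uniform on $[0,1]$. In case (ii), the Schwarz inequality gives $\sum_{j\in J}|\ip{z_j}{\hat p_j}|^2\ge\kappa^2\Delta^2/8$. By \eqref{eq:t}, this implies $\sum_{j\in J}|\ip{u_j}{\hat p_j}|^2\ge\kappa^2\Delta^2/288$. Choose an absolute constant $s'\in(0,1)$ so that $s'|J|\le\kappa^2\Delta^2/576$. All $U_j$ exceed $1-s'$ with probability $(s')^{|J|}\ge e^{-C\Delta^2}$. The squared distance then decreases by at least $\kappa^2\Delta^2/576$.
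\end{proof}

For a unit product $v$ in the first $j$ variables, let $\Pi_i$ be the projection onto $v_i$, and define on $H$ the operator
\[
D_v=\bigotimes_{i\le j}\tfrac12(I+\Pi_i)\otimes I .
\]

\begin{lemma}\label{lem:prune}
Let $\|F\|\le1$ and $0<\vartheta\le1$.
\begin{enumerate}
\item[\rm(a)] For every unit product $u$, we have $\|D_vF\|^2\ge|\ip uF|^2\exp(-3\Delta(u_{\le j},v)^2)$.
\item[\rm(b)] Let $v^1,\dots,v^N$ be unit products in the first $j$ variables with $\|D_{v^l}F\|^2\ge\vartheta$. If their mutual squared distances are at least $4\log(2/\vartheta)$, then $N\le2/\vartheta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\ip uF=\ip{D_v^{-1}u}{D_vF}$ and $\|D_v^{-1}u\|^2=\prod_{i\le j}(1+3\sin^2\theta_i)$.

For rank one projections at an angle $\theta$, we have $\|\Pi+\Pi'\|=1+\cos\theta$ and $\|\Pi\Pi'\|=\cos\theta$. Hence
\[
\|\tfrac14(I+\Pi)(I+\Pi')\|\le\tfrac12(1+\cos\theta)\le1-\tfrac14\sin^2\theta ,
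\]
and so $\|D_vD_{v'}\|\le\exp(-\Delta(v,v')^2/4)$. The squared norm of the map $F\mapsto(D_{v^l}F)_l$ equals the norm of the block matrix $(D_{v^l}D_{v^{l'}})_{l,l'}$, which is at most $1+N\vartheta/2$. Thus $N\vartheta\le1+N\vartheta/2$.
\end{proof}

\begin{prop}\label{prop:list}
Let $F$ be a train with $\|F\|\le1$, let $0<\eta\le1/e$, and put $L=\log(1/\eta)$. In $\eta^{-C}$ times polynomial time, one can compute a list of at most $2\eta^{-62}$ unit products. With probability at least $19/20$, every unit product $u$ with $|\ip uF|\ge\eta$ is within distance $37\sqrt L$ of a member of the list.
\end{prop}
\begin{proof}
We may assume that $\|F\|=1$. Put $\vartheta=e^{-62L}$, and note that $4\log(2/\vartheta)\le256L$. Fix an integer $n_0$ with $442(1-c_0)^{n_0}\le20$. We build lists $\mathcal L_j$ of unit products in the first $j$ variables, starting from the list $\mathcal L_0$ that contains the empty product.

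At stage $j$, append an arbitrary unit vector of $H_j$ to each member of $\mathcal L_{j-1}$. Write $F=\sum_iF_i\otimes\phi_i$, where $\phi_i$ runs through the product basis in the last $q-j$ variables. A \emph{trial} from $v$ first draws $i$ with probability $\|F_i\|^2$. It then applies the procedure of Lemma~\ref{lem:contract} $n_0$ times in succession to the train $F_i/\|F_i\|$, starting at $v$. Each time, $N$ is drawn uniformly from $\{1,\dots,\lceil442L\rceil\}$.

Run $\lceil\eta^{-C}\log(2q)\rceil$ trials from each extended member, and collect all starting points and iterates. Discard those with $\|D_vF\|^2<\vartheta$. Let $\mathcal L_j$ be a maximal subset of the rest with mutual distances at least $16\sqrt L$. By Lemma~\ref{lem:prune}(b), $|\mathcal L_j|\le2/\vartheta$. This gives the bounds on the size and the time.

Fix $u$ with $|\ip uF|\ge\eta$, and suppose that $u_{\le j-1}$ is within $21\sqrt L$ of a member of $\mathcal L_{j-1}$. The extension of this member has squared distance at most $441L+1\le442L$ from $u_{\le j}$. By the Schwarz inequality, $\sum_i|\ip{u_{\le j}}{F_i}|^2\ge\eta^2$. So the random variable $|\ip{u_{\le j}}{F_i}|^2/\|F_i\|^2\in[0,1]$ has mean at least $\eta^2$, and it is at least $\eta^2/2$ with probability at least $\eta^2/2$.

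In that event, Lemma~\ref{lem:contract} applies whenever the squared distance exceeds $20L$ and $N$ is guessed correctly, because $\eta/\sqrt2\ge e^{-5L}$. Hence a trial reaches a point within $\sqrt{20L}$ of $u_{\le j}$ with probability at least $e^{-CL}$. Such a point is not discarded, by Lemma~\ref{lem:prune}(a). Therefore $u_{\le j}$ is within $\sqrt{20L}+16\sqrt L\le21\sqrt L$ of $\mathcal L_j$. With a suitable constant in the number of trials, this fails at a given stage with probability at most $\vartheta/(40q)$.

Finally, among the unit products with $|\ip uF|\ge\eta$, choose a maximal set with mutual distances at least $16\sqrt L$. It has at most $2/\vartheta$ elements, by Lemma~\ref{lem:prune}. A union bound over this set and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Apply Lemma~\ref{lem:train} with $\delta=\eta/2$, and then Proposition~\ref{prop:list} with $\eta/2$ in place of $\eta$.
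\end{proof}

A member of the list need not be of the form $G_y$, and it may be orthogonal to $F$. To turn it into a useful neuron, we need to maximize a form on a convex set with a loss independent of the dimension. The potential in the next proof is of the kind used in optimal design and linear bandit problems.

\begin{lemma}\label{lem:form}
Let $P$ be a polynomial given by a train as in \eqref{eq:P}, homogeneous of degree $a\ge1$, with $\|P\|_\gamma\le1$. Let $\rho\ge1$, and let $K\subseteq\{|z|\le\rho\}$ be a compact convex set containing $0$, on which real linear functionals can be maximized in polynomial time. Let $0<\tau\le\min(e^{-\rho^2},1/a)$. In $\tau^{-Ca}$ times polynomial time, one can compute $z\in K$ such that $|P(z)|\ge\tau^{Ca}$ whenever $\max_K|P|\ge\tau$.
\end{lemma}
\begin{proof}
Define $\Gamma\ge0$ by $\ip{\Gamma x}x=\|\partial_xP\|_\gamma^2$. By \eqref{eq:fock}, $\tr\Gamma\le a\le1/\tau$. Let $e_1,\dots,e_d$ be orthonormal eigenvectors for the eigenvalues greater than $\tau^7$. Then $d\le\tau^{-8}$.

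Start with $\Sigma=I$. As long as there are $z\in K$ and $l\le d$ for which the real or imaginary part of $\ip{\Sigma^{-1}z}{e_l}$ exceeds $\tau^4$ in modulus, select such a $z$ and add $zz^*$ to $\Sigma$. By the Sherman--Morrison formula, each selection lowers $\sum_l\ip{\Sigma^{-1}e_l}{e_l}$ by at least $\tau^8/(1+\rho^2)\ge\tau^9/2$. This sum starts at $d$ and stays nonnegative. So the process stops after selecting $z^1,\dots,z^N$ with $N\le2\tau^{-17}$.

Let $h\in K$ satisfy $|P(h)|\ge\tau$. Put
\[
x=\Sigma^{-1}h,\qquad h'=h-x=\sum_i\ip x{z^i}z^i .
\]
Since $0\le\Sigma^{-1}\le I$, both $x$ and $h'$ have norm at most $\rho$. The stopping rule gives
\[
\ip{\Gamma x}x\le\tau^7\rho^2+2\tau^8\tr\Gamma\le\tau^3/4 .
\]
Integrating $\partial_xP$ from $h'$ to $h$ and using \eqref{eq:fock}, we get $|P(h)-P(h')|\le e^{\rho^2/2}\|\partial_xP\|_\gamma\le\tau/2$. Thus $|P(h')|\ge\tau/2$.

Let $\check P$ be the symmetric $a$-linear form of $P$. Expanding $P(h')$, we find indices with
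\[
|\check P(z^{i_1},\dots,z^{i_a})|\ge(N\rho^2)^{-a}\tau/2 .
\]
The polarization identity
\[
a!\,\check P(z^{i_1},\dots,z^{i_a})=\sum_{S\subseteq\{1,\dots,a\}}(-1)^{a-|S|}P\Big(\sum_{s\in S}z^{i_s}\Big)
\]
then shows that one of the points $z=a^{-1}\sum_{s\in S}z^{i_s}\in K$ satisfies $|P(z)|\ge(2eN\rho^2)^{-a}\tau/2\ge\tau^{Ca}$. There are at most $(N+1)^a$ points of this form, and we return the best one.
\end{proof}

\begin{prop}\label{prop:neuron}
Let $F,\eta,L$ be as in Proposition~\ref{prop:list}, and let $1/(4L)\le\beta\le1$. In $\exp(C\eta^{-\beta}L^2)$ times polynomial time, one can compute $y\in\YY$ with the following property. If $\max_{y'\in\YY}|\ip{G_{y'}}F|\ge\eta$, then $|\ip{G_y}F|\ge\eta^{C/\beta}$ with probability at least $1/2$.
\end{prop}
\begin{proof}
Let $|\ip{G_{y^*}}F|\ge\eta$, and let $u$ be the normalization of $G_{y^*}$. We carry out the steps below for each member $v^0$ of the list in Proposition~\ref{prop:list}, and return the best $y$ found. For the analysis, we assume that $\Delta(u,v^0)\le37\sqrt L$.

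\emph{Step 1: a convex relaxation.} Suppose that $\|g\|\le1$ and that $g$ makes an angle $\theta$ with a unit vector $v'$. Then $1-|\ip g{v'}|^2$ lies between the maximum and the sum of $1-\|g\|^2$ and $\sin^2\theta$. Also, $\|G_{y^*}\|\ge\eta$ implies $\sum_j(1-\|G_j(\cdot,y_j^*)\|^2)\le2L$.

Let $y_j^0$ maximize $|\ip{G_j(\cdot,y_j)}{v_j^0}|$, and let $v_j$ be the normalization of $G_j(\cdot,y^0_j)$. Comparison with $y^*$ gives $\sum_j(1-|\ip{G_j(\cdot,y^0_j)}{v_j^0}|^2)\le CL$. Hence $\Delta(v,v^0)^2\le CL$, and so $\Delta(u,v)^2\le CL$. For $y\in\YY_j$, define
\[
\omega_j(y)=1-|\ip{G_j(\cdot,y)}{v_j}|^2 .
\]
The same inequalities give a constant $C_0$ with
\[
\sum_j\omega_j(y_j^0)\le C_0L,\qquad\sum_j\omega_j(y_j^*)\le C_0L .
\]
Members $v^0$ for which the first of these bounds fails are skipped.

For each $y\in\YY_j$, write the normalization of $G_j(\cdot,y)$ in the form \eqref{eq:angles}, with angle $\theta$ and vector $\nu$. Call $(y,\zeta)$ an \emph{option} if $\zeta=t\nu$ with $t\in T(\theta)$. By \eqref{eq:t}, $|\zeta|^2\le36\omega_j(y)$. Moreover, $v_j+\zeta$ is a combination of $G_j(\cdot,y)$ and $G_j(\cdot,y_j^0)$ whose coefficients have moduli adding up to at most $1+C\omega_j(y)$. Indeed, if $\tan\theta\le5$, there is a single coefficient of modulus $(1-\omega_j(y))^{-1/2}$, and $1-\omega_j(y)\ge1/104$. Otherwise the coefficients are bounded by an absolute constant, and $\omega_j(y)\ge25/26$. Both cases use the lower bound $1/2$ in Definition~\ref{def:kernel}.

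Let $Z\subseteq E_v$ consist of the vectors with $z_j=\sum\pi_j(y,\zeta)\zeta$, where $\pi_j$ is a probability distribution on the options for $j$, subject to
\[
\sum_j\sum_{(y,\zeta)}\pi_j(y,\zeta)\,\omega_j(y)\le C_0L .
\]
This is a polytope containing $0$, and $|z|^2\le36C_0L$ on $Z$ by convexity. Maximizing a real linear functional on $Z$ is a linear program with a single constraint linking the different $j$. It is solved in polynomial time by inspecting the breakpoints for the one Lagrange multiplier.

Put $P=P_{F,v}$. Lemma~\ref{lem:chart} provides $z^*\in Z$ with $|P(z^*)|\ge\eta$. Conversely, let $z\in Z$. Replace the factors $v_j+z_j$ in \eqref{eq:P}, one at a time, by the function $G_j(\cdot,y_j)$ that maximizes the modulus of the inner product. The $j$-th replacement loses at most the factor $1+C\sum\pi_j(y,\zeta)\omega_j(y)$. So we obtain $y\in\YY$ with
\begin{equation}\label{eq:round}
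|\ip{G_y}F|\ge e^{-CL}|P(z)| .
\end{equation}
It remains to find $z\in Z$ with $|P(z)|\ge\eta^{C/\beta}$.

\emph{Step 2: lowering the degree.} For $z^0\in Z$, put $Q=P(z^0+\cdot/2)$ and $h=2(z^*-z^0)$, so that $|Q(h)|\ge\eta$. By \eqref{eq:shift}, there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:C1}
\|Q\|_\gamma\le e^{C_1L},\qquad|z|^2\le C_1L\quad\text{for }z\in2(Z-z^0).
\end{equation}
Let $k\ge1$ be an integer, to be fixed below. Call $z^0$ \emph{good} if $|Q_a(h)|\ge\eta/(2k+2)$ for some $0\le a\le k$.

Suppose that $z^0$ is not good. Then $|\sum_{a>k}Q_a(h)|\ge\eta/2$. By \eqref{eq:fock}, the left side is at most $e^{C_1L}(e^{|h|^2}-1)^{1/2}$, so
\begin{equation}\label{eq:far}
\rho_0:=|z^*-z^0|\ge\eta^{C_2}.
\end{equation}
By \eqref{eq:tail}, a choice $n=\lceil CL\rceil$ gives $|Q(h)-Q_{\le n'}(h)|\le\eta/4$ for all $n'\ge n$. Hence $n>k$. With $w=h/|h|$ and $\sigma\ge2$, the Schwarz inequality gives
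\[
\frac{\eta^2}{16}\le\Big|\sum_{k<a\le n}Q_a(h)\Big|^2\le\sigma^{-2k}e^{|h|^2}\sum_{a\le n}\sigma^{2a}a!|Q_a(w)|^2 .
\]
So there is a constant $C_3\ge1$, independent of $k$, such that $Q_{\le n}$ satisfies \eqref{eq:growth} with $\sigma=2e^{C_3L/k}$ and $\lambda=L$. We now fix
\[
k=\lceil6C_3/\beta\rceil,\qquad\text{so that}\quad k\le CL\quad\text{and}\quad\sigma^6\le64\eta^{-\beta}.
\]
By Lemma~\ref{lem:probe}, the probe $\mathbf e$ of $Q_{\le n}$ satisfies $\re\ip w{\mathbf e}\ge\kappa:=c\sigma^{-2}$ with probability at least $e^{-C\sigma^2L}$.

We guess at random a power of two $s\in[\kappa\rho_0/2,\kappa\rho_0]$. By \eqref{eq:C1} and \eqref{eq:far}, there are at most $CL$ possibilities. If both the probe and the guess succeed, then
\[
|z^0+s\mathbf e-z^*|^2\le\rho_0^2-2s\kappa\rho_0+s^2\le(1-3\kappa^2/4)\rho_0^2 .
\]
The nearest point projection onto $Z$ does not increase the distance to $z^*$. The Frank--Wolfe method \cite{fw} finds a point of $Z$ within $\kappa^2\eta^{C_2}/8$ of the projection of $z^0+s\mathbf e$. It needs $\eta^{-C}$ linear maximizations, since after $t$ iterations the squared error is at most $C\operatorname{diam}(Z)^2/t$. We take this point as the new $z^0$. Its distance to $z^*$ is at most $(1-\kappa^2/4)\rho_0$.

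Start from $z^0=0$ and make $\lceil C\sigma^4L\rceil$ such steps, recording all points. If no point were good and all steps succeeded, \eqref{eq:far} would be violated. Hence the path contains a good point with probability at least $\exp(-C\sigma^6L^2)$. Among $\exp(C\eta^{-\beta}L^2)$ independent paths, there is a good point with probability at least $9/10$. We cannot recognize it, so we apply Step 3 to every recorded point and every $a\le k$.

\emph{Step 3: using a good point.} If $z^0$ is good with $a=0$, then $|P(z^0)|\ge\eta^C$ and we are done. Otherwise, apply Lemma~\ref{lem:form} to $e^{-C_1L}Q_a$, with $K=2(Z-z^0)$, $\rho^2=C_1L$ and $\tau=\eta^C$. Its hypotheses hold by \eqref{eq:C1} and $k\le CL$. In $\exp(CL^2)$ times polynomial time, we obtain $z\in K$ with $|Q_a(z)|\ge\eta^{Ck}$.

For $0\le t\le1$, the point $z^0+tz/2$ lies in $Z$, and $P(z^0+tz/2)=Q(tz)$. Let $N=\lceil C_4kL\rceil$ with $C_4$ large, and put $\psi(t)=Q_{\le N}(tz)$. The coefficient of $t^a$ in $\psi$ is $Q_a(z)$. Markov's inequality $\max_{[0,1]}|\psi'|\le2N^2\max_{[0,1]}|\psi|$, applied $a$ times, gives
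\[
\max_{[0,1]}|\psi|\ge(2N^2)^{-k}\eta^{Ck}\ge C_4^{-2k}\eta^{Ck},
\]
with $C$ independent of $C_4$. By Markov's inequality again, at least half of this maximum is attained on the grid of mesh $1/(4N^2)$. By \eqref{eq:tail}, $|Q(tz)-\psi(t)|\le\eta^{C_4k/3}e^{C_1L}$ on $[0,1]$. If $C_4$ is large enough, this is less than a quarter of the maximum. So some grid point satisfies $|P(z^0+tz/2)|\ge\eta^{Ck}\ge\eta^{C/\beta}$. Together with \eqref{eq:round}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\varepsilon^2/(8B)$, so that $A\le1/\eta\le A^4$. We use Proposition~\ref{prop:neuron} with $\beta/4$ in place of $\beta$. Let $\eta_1\ge A^{-C/\beta}$ be the correlation that it guarantees. Compute $F$ by Lemma~\ref{lem:train} with $\delta=\varepsilon^2/(8(B+\eta_1^{-2}))$. No other step uses observations.

Start with $\GG=0$, and repeat the following round. Apply Proposition~\ref{prop:neuron} to the train $F-\GG$ independently $\lceil\log_2(40\eta_1^{-2})\rceil$ times, and keep the best $y$. Put $a=\ip{F-\GG}{G_y}$. If $|a|<\eta_1$, stop. Otherwise replace $\GG$ by $s(\GG+aG_y)$, where $s\in[0,1]$ minimizes the distance to $F$.

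Since $\|G_y\|\le1$, each completed round lowers $\|F-\GG\|^2$ by at least $|a|^2\ge\eta_1^2$. So $\|F-\GG\|\le1$ throughout, all coefficients have modulus at most $1$, and $M\le\eta_1^{-2}$. The ranks of the trains stay below $q^CA^{C/\beta}$. This proves \eqref{eq:width} and \eqref{eq:cost}. The choice of $s$ ensures that $\re\ip{F-\GG}\GG\ge0$.

With probability at least $9/10$, Lemma~\ref{lem:train} succeeds and so does every round. In that event, $|\ip{F-\GG}{G_y}|<\eta$ for all $y$ when the algorithm stops. For any $g\in V(B)$, we then have
\[
\re\ip{f-\GG}{\GG-g}\ge\re\ip{F-\GG}{\GG-g}-\delta(M+B)\ge-\eta B-\delta(M+B)\ge-\varepsilon^2/4 .
\]
Therefore $\|f-g\|^2\ge\|f-\GG\|^2-\varepsilon^2/2$, which implies \eqref{eq:error}.
\end{proof}

To pass to ReLU$^r$ networks, we need two routine facts of univariate approximation.

\begin{lemma}\label{lem:ridge}
Assume \eqref{eq:subg}, and let $0<\delta\le1/2$ and $|w|\le1$.
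\begin{enumerate}
\item[\rm(a)] If $\varphi$ satisfies \eqref{eq:profile}, then $\varphi(w\cdot x)$ is within $\delta$ in $L^2(\mu)$ of a finite sum $\sum_la_le^{is_lw\cdot x}$ with $\sum_l|a_l|\le\delta^{-C}$ and $|s_l|\le\delta^{-C}$.
\item[\rm(b)] If $|s|\le\Omega$ and $\Omega\ge1$, then $\cos(sw\cdot x+b)$ is within $\delta$ in $L^2(\mu)$ of a ReLU$^r$ network of width at most $(\Omega/\delta)^C$. The network can be computed at cost $q(\Omega/\delta)^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:subg}, $\mu\{|w\cdot x|>t\}\le2e^{-t^2/2}$. Hence, for $T\ge1$, the $L^2$ norm of $(1+|w\cdot x|)^{r+2}$ over $\{|w\cdot x|>T\}$ is at most $Ce^{-T^2/8}$. Let $\chi$ be a fixed, sufficiently smooth spline that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

(a) Extend $\chi(t/T)\varphi(t)$ from $[-2T,2T]$ with period $4T$. Its maximum and its H\"older constant of order $\alpha$ are at most $CT^C$. Its Fej\'er mean of order $N$ is bounded by $CT^C$, has coefficient sum at most $CNT^C$, and approximates it uniformly within $CT^CN^{-\alpha/2}$. Take $T=C/\delta$, and then $N=\lceil\delta^{-C}\rceil$.

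(b) Let $\psi(t)=\chi(t/T)\cos(st+b)$ and $n=\lfloor r\rfloor+2$. Let $\phi$ be the Riemann--Liouville integral of $\psi^{(n)}$ of order $n-r-1\in(0,1]$, with base point $-2T$. On $[-2T,T]$, both $\phi$ and $\phi'$ are bounded by $C(\Omega T)^C$. The semigroup property of fractional integrals gives
\[
\psi(t)=\frac1{\Gamma(r+1)}\int_{-2T}^T(t-t')_+^r\,\phi(t')\,dt',\qquad t\le T .
\]
The Riemann sum with $N$ equidistant nodes has error at most $C(\Omega T)^CN^{-\alpha}$ on $[-T,T]$, and it is bounded by $C(\Omega T)^C(1+|t|)^r$ on $\RR$. Take $T=C\Omega/\delta$, and then $N=\lceil(\Omega/\delta)^C\rceil$. The values of $\phi$ are needed only within $(\delta/\Omega)^C$, and univariate quadrature provides them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $\delta=\varepsilon/(4B)$, and let $\Omega=\delta^{-C}$ be the bound in Lemma~\ref{lem:ridge}(a). Use the kernel of Example~\ref{ex:exp}, where $\YY_j$ consists of the multiples of $\delta/(\Omega\sqrt q)$ in $[-\Omega,\Omega]$. Thus $m\le\sqrt qA^C$.

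Let $|\xi|\le\Omega$, and round the coordinates of $\xi$ toward zero to get $y\in\YY$. By \eqref{eq:subg}, $\|e^{i\xi\cdot x}-e^{iy\cdot x}\|\le|\xi-y|\le\delta/\Omega$. Moreover, $e^{iy\cdot x}$ equals $G_y$ times a positive number less than $2$. By Lemma~\ref{lem:ridge}(a) and convexity, every element of $\mathcal R_r(B)$ is within $2\delta B=\varepsilon/2$ of $V(2\Omega B)$.

Apply Theorem~\ref{thm:main} with radius $2\Omega B$ and accuracy $\varepsilon/4$. Their ratio $A'$ lies between $A$ and $A^C$, and we use the parameter $\beta\log A/\log A'$. We obtain $\GG$ with $M'\le A^{C/\beta}$ terms and
\[
\|f-\re\GG\|\le\dist(f,\mathcal R_r(B))+3\varepsilon/4 .
\]
Delete the terms with $\exp(-|y_l|^2/(2\Omega^2))\le\varepsilon/(4M')$. Each remaining term of $\re\GG$ is a cosine of amplitude at most $1$ and frequency $|y_l|\le4\Omega M'/\varepsilon$. Replace it by the network from Lemma~\ref{lem:ridge}(b) with accuracy $\varepsilon/(4M')$. The deletions and replacements together add at most $\varepsilon/4$ to the error. The width is at most $M'(\Omega M'/\varepsilon)^C\le A^{C/\beta}$.
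\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
The extension $\tilde f(x)=|x|^rf(x/|x|)$ is given by the same integral on all of $\RR^q$. For the standard Gaussian measure, it belongs to $\mathcal R_r(1)$ and has fourth moment at most $C$. After a constant rescaling, Theorem~\ref{thm:relu} gives a network $\GG$ of the stated width and cost, with $\|\tilde f-\GG\|\le C\varepsilon$ with probability at least $9/10$.

Let $\rho$ be the length of an independent standard Gaussian vector in $\RR^q$. With probability at least $0.99$, we have $\rho\ge c\sqrt q$. By polar coordinates and Markov's inequality, also with probability at least $0.99$, the norm of $\rho^rf-\GG(\rho\,\cdot)$ on the sphere is at most $10\|\tilde f-\GG\|$. The network $\rho^{-r}\GG(\rho\,\cdot)$ has the required properties.
\end{proof}

\section{Conclusions}\label{sec:concl}
The dimension independent theory of shallow networks starts from a representing measure, and the constructive theory starts from function values. For product measures, we have shown that function values are enough to obtain a shallow network whose width does not depend on the dimension.
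\begin{itemize}
\item Width polynomial in $B/\varepsilon$ is obtained at cost $q^{O(1)}\exp((B/\varepsilon)^\beta)$, for any fixed $\beta>0$.
\item Quasi-polynomial width is obtained at quasi-polynomial cost.
\item Both statements hold for general non-symmetric product kernels and for ReLU$^r$ networks with real $r>0$. They allow noisy data and targets outside the native space.
\item All product functions that correlate with the target can be located in polynomial time, within a radius of optimal order.
\end{itemize}
The main open problem is whether polynomial width and polynomial cost can be achieved together. In our algorithm, the only obstacle is the local problem in Steps 2 and 3 of Proposition~\ref{prop:neuron}. Our exponents are large, and we have made no attempt to optimize them. It would also be interesting to treat general log-concave measures, and data spaces without a product structure.

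\section*{List of symbols}
\begin{tabular}{ll}
$q$, $m$ & number of variables, and bound on the size of each $\YY_j$\\
$G_y$, $V(B)$ & neuron and native ball, Definition~\ref{def:kernel}\\
$H_j$, $H$ & univariate spans and their tensor product\\
$\Delta$ & distance between unit products, \eqref{eq:Delta}\\$\mathsf f(x)$ & observation of $f$ at $x$\\
$\|\cdot\|_\gamma$, $P_a$ & Gaussian norm and homogeneous part of a polynomial\\
$E_v$, $P_{F,v}$ & coordinates and correlation polynomial at $v$, \eqref{eq:P}\\
$A$, $L$ & $B/\varepsilon$ and $\log(1/\eta)$\\
$\mathcal R_r(B)$ & class generated by ridge functions, Section~\ref{sec:relu}
\end{tabular}

\begin{thebibliography}{99}
\bibitem{bach} F.~Bach, Breaking the curse of dimensionality with convex neural networks, \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{bakshi} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell and E.~Tang, Learning the closest product state, arXiv:2411.04283.
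\bibitem{bks} B.~Barak, P.~Kothari and D.~Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, \emph{Proc. STOC} 2017.
\bibitem{barron} A.~R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.
\bibitem{cotler} C.~Cedillo Vayson de Pradenne and J.~Cotler, Proper agnostic learning of matrix product states and tree tensor networks, arXiv:2609.30148.
\bibitem{ckm} S.~Chen, A.~Klivans and R.~Meka, Efficiently learning one hidden layer ReLU networks from queries, \emph{Proc. NeurIPS} 2021.
\bibitem{cramer} M.~Cramer et al., Efficient quantum state tomography, \emph{Nature Communications} 1 (2010), 149.
\bibitem{dk} I.~Diakonikolas and D.~M. Kane, Small covers for near-zero sets of polynomials and learning latent variable models, \emph{Proc. FOCS} 2020.
\bibitem{dkktz} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos and N.~Zarifis, Agnostically learning multi-index models with queries, arXiv:2312.16616.
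\bibitem{fw} M.~Frank and P.~Wolfe, An algorithm for quadratic programming, \emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.
\bibitem{gl} O.~Goldreich and L.~A. Levin, A hard-core predicate for all one-way functions, \emph{Proc. STOC} 1989.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001), 512--530.
\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{jones} L.~K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, \emph{Ann. Statist.} 20 (1992), 608--613.
\bibitem{kn} S.~Khot and A.~Naor, Linear equations modulo 2 and the $L_1$ diameter of convex bodies, \emph{SIAM J. Comput.} 38 (2008), 1448--1463.
\bibitem{km} E.~Kushilevitz and Y.~Mansour, Learning decision trees using the Fourier spectrum, \emph{SIAM J. Comput.} 22 (1993), 1331--1348.
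\bibitem{liu} A.~Liu, Provably extracting the features from a general superposition, arXiv:2512.15987.
\bibitem{msx} T.~Mao, J.~W. Siegel and J.~Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.
\bibitem{mh20} H.~N. Mhaskar, Dimension independent bounds for general shallow networks, \emph{Neural Networks} 123 (2020), 142--152.
\bibitem{mh23} H.~N. Mhaskar, Approximation by non-symmetric networks for cross-domain learning, arXiv preprint, May 2023.
\bibitem{oseledets} I.~V. Oseledets, Tensor-train decomposition, \emph{SIAM J. Sci. Comput.} 33 (2011), 2295--2317.
\bibitem{siegelxu} J.~W. Siegel and J.~Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024), 481--537.
\end{thebibliography}
\end{document}
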